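# The Limits of Shuffle-Based Multi-Agent Path Finding on Grids: A Threshold at Aspect Ratio Two for Fixed Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Yu solve Multi-Agent Path Finding (MAPF) on an $m_1\times m_2$ grid, $m_1\ge m_2$, by simulating three rounds of row and column shuffles of total length about $m_1+2m_2$. How much can a better schedule of shuffles save? We allow any number of rounds and charge each round the largest displacement it permits.

Among fixed schedules that solve every permutation, the three-round schedule is **exactly optimal when $m_1\ge 2m_2$**. For every fixed aspect ratio below two, five rounds beat it by a linear term. On the $m\times m$ grid the optimal length is $(2\sqrt2+o(1))m$. More generally, it is $(1+o(1))\,2\sqrt{2m_1m_2}$ for aspect ratios in $[1,\frac98]\cup[\frac{49}{32},2]$, and asymptotically within $0.3\%$ of this value in between. The threshold is the same in higher dimensions.

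We also bound schedules tailored to the instance. On an explicit fully occupied instance, every MAPF plan made of $o(m_2)$ synchronized row and column phases of bounded width has makespan at least $m_1+m_2+\frac{m_1m_2}{m_1+m_2}-o(m_2)$. For even side lengths, three such phases achieve $m_1+2m_2+O(1)$. All our lower bounds are worst-case bounds for synchronized methods, not for unrestricted MAPF.

---

In MAPF, labeled agents must move from start to goal vertices without collisions. Guo and Yu [5] obtain polynomial-time algorithms with small constant factors on dense grids by separating the problem into two levels. The Grid Rearrangement Algorithm (GRA) writes the required permutation as three rounds of parallel line shuffles, and a motion primitive executes each round. The makespan is $4(m_1+2m_2)$ at full density. For random instances of density at most $\frac12$, it is $m_1+2m_2+o(m_1)$ with high probability.

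The expression $m_1+2m_2$ comes from the upper level and exceeds the diameter by about $m_2$. One might hope to remove the excess by using more rounds, shorter rounds, or better matchings. We show that in the worst case most of it must stay, because a full table needs an item in its corner at all times.

Let $L(m_1,\dots,m_k)$ be the least length of a fixed schedule of shuffle rounds that can realize every permutation (Sec. 1). Our results are as follows; see also Table 1.

- If $m_1\ge 2m_2$, then $L=m_1+2(m_2+\dots+m_k)-(2k-1)$. This is exactly the length of the GRA schedule.
- In 2D, $L>2\sqrt{2m_1m_2}-4$. A five-round schedule matches this asymptotically for $m_1/m_2\in[1,\frac98]\cup[\frac{49}{32},2]$. It beats GRA on large grids of every fixed aspect ratio below two.
- At full density, plans with $o(m)$ bounded-width phases need $2.5m-o(m)$ steps on one explicit $m\times m$ instance. This holds even if the phases, matchings and motion primitives are all chosen for that instance.
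- At full density and with even sides, the factor $4$ of [5] can be replaced by $1$, up to an additive constant.

| $m_1/m_2$ | Lower bound on $L$ | Upper bound on $L$ | Rounds used |
|---|---|---|---|
| $\ge 2$ | $m_1+2m_2-3$ | $m_1+2m_2-3$ (GRA) | 3 |
| $[1,\frac98]\cup[\frac{49}{32},2)$ | $2\sqrt{2m_1m_2}-4$ | $(1+o(1))\,2\sqrt{2m_1m_2}$ | 5 |
| $(\frac98,\frac{49}{32})$ | $2\sqrt{2m_1m_2}-4$ | $(1.003+o(1))\,2\sqrt{2m_1m_2}$ | 5 |

*Table 1: The shortest fixed schedule in 2D.*

**Related work.** The three-round decomposition is classical. It appears in off-line packet routing [2], in routing via matchings [1], and as the Rubik table algorithm [12]. Its matchings can be optimized to shorten the rounds on a given instance [3, 5]. Constant-factor MAPF algorithms for full grids are given in [4, 13]. I know of no earlier lower bound on $L$ that exceeds the diameter by a linear term, and no earlier universal schedule shorter than GRA by a linear term.

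For mesh-connected computers, using one axis at a time is called *uni-axial* [11]. When a node may hold several packets, uni-axial sorting takes $2.5m+o(m)$ steps [11] and general routing takes $2m+O(1)$ [8]. With one packet per node, joker-zone arguments give sorting lower bounds of $3m-o(m)$ for snake order [10] and about $2.27m$ for every order [6]. These are the closest relatives of our corner argument. They exploit a processor's ignorance of distant keys, whereas our shuffles are chosen with full knowledge of the permutation.

**Organization.** Sec. 1 gives the definitions. Sec. 2 proves the lower bound for fixed schedules. Sec. 3 constructs the five-round schedules, and Sec. 4 carries them to higher dimensions. Sec. 5 treats MAPF at maximum density, and Sec. 6 concludes.

## 1. Preliminaries

### 1.1 Multi-Agent Path Finding on Grids

We use the model of [5]. In one step, each agent waits or moves to an adjacent vertex. No two agents may share a vertex or cross an edge in opposite directions. The *makespan* is the number of steps of the plan. At full density, an instance is a permutation of the vertices.

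### 1.2 Shuffle Schedules

Consider the table $\prod_{i=1}^k\{0,\dots,m_i-1\}$, where $k\ge2$ and $m_1\ge\dots\ge m_k\ge2$. It has $N=\prod_i m_i$ cells, each holding one item.

A *round* with axis $i$ and integer *reach* $d$ permutes the items within every line parallel to axis $i$, moving none by more than $d$. A *schedule* is a sequence of pairs (axis, reach), and its *length* is the sum of the reaches. This is the quantity that the matching heuristics of [5] try to reduce for three rounds.

A schedule is *universal* if every permutation can be realized by rounds with these axes and reaches. The shuffles themselves may depend arbitrarily on the permutation. We write $L(m_1,\dots,m_k)$ for the least length of a universal schedule.

We repeatedly use **Kőnig's theorem**: a $d$-regular bipartite multigraph splits into $d$ perfect matchings, which can be found in polynomial time.

**Proposition 1.1 (Grid Rearrangement [1, 2, 12]).** *With $L(m_1)=m_1-1$,*
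$$L(m_1,\dots,m_k)\le L(m_1,\dots,m_{k-1})+2(m_k-1).$$
*In particular, $L\le m_1+2(m_2+\dots+m_k)-(2k-1)$.*

*Proof.* View each item as an edge from its start line along axis $k$ to its goal line along axis $k$. Split this $m_k$-regular multigraph into perfect matchings. One round moves the $j$-th matching into the $j$-th slice. The slices are then solved in parallel, and one more round along axis $k$ finishes. ∎

## 2. Lower Bounds for Fixed Schedules via Corner Occupancy

Lay out the rounds of a schedule of length $T$ consecutively on $[0,T]$, giving each an interval as long as its reach. Let $h_i(t)$ be the time spent on axis $i$ during $[0,t]$. Define
$$P(t)=\prod_i\min\{m_i,\,1+h_i(t)\},\qquad Q(t)=\prod_i\min\{m_i,\,1+h_i(T)-h_i(t)\}.$$

**Lemma 2.1 (Corner Inequality).** *A universal schedule satisfies $P(t)+Q(t)\ge N+1$ for all real $t\in[0,T]$.*

*Proof.* First let $t$ be an endpoint of a round. The item then in cell $(0,\dots,0)$ started in a fixed box of $P(t)$ cells, and its goal lies in a fixed box of $Q(t)$ cells. If $P(t)+Q(t)\le N$, some permutation maps the first box into the complement of the second. For this permutation no item can occupy the corner, a contradiction.

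During a round only one $h_i$ changes, and it changes linearly. Hence $P$ and $Q$ are concave on that round's interval, and the inequality extends from the endpoints to the interior. ∎

**Theorem 2.1 (Schedule Length, Lower Bound).** *Let*
$$\mu=\min\Big\{\sum_i\ell_i:\ 0<\ell_i\le m_i,\ \prod_i\ell_i\ge N/2\Big\},$$
*where the $\ell_i$ are real. Then $L>2\mu-2k\ge 2k(N/2)^{1/k}-2k$. In particular, $L(m_1,m_2)>2\sqrt{2m_1m_2}-4$.*

*Proof.* Since $P(0)=1=Q(T)$, continuity gives a time $t$ with $P(t)=Q(t)$. By Lemma 2.1, both exceed $N/2$. The factors of $P(t)$ therefore sum to more than $\mu$. Their sum is at most $k+t$, so $t>\mu-k$. The same argument for $Q$ gives $T-t>\mu-k$. The second inequality is the AM–GM inequality. ∎

**Theorem 2.2 (Exact Optimality of GRA).** *If $m_1\ge2m_2$, then*
$$L=m_1+2(m_2+\dots+m_k)-(2k-1).$$

*Proof.* Take feasible $\ell_i=\theta_im_i$ in the definition of $\mu$. For $i\ge2$ we have $m_i\le m_1/2$, so
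$$\sum_{i\ge2}m_i(1-\theta_i)\le\frac{m_1}2\sum_{i\ge2}\Big(\frac1{\theta_i}-1\Big)\le\frac{m_1}2\Big(\prod_{i\ge2}\frac1{\theta_i}-1\Big)\le m_1\Big(\theta_1-\frac12\Big).$$
Thus $\mu\ge m_1/2+m_2+\dots+m_k$. Since $L$ is an integer, the strict bound of Theorem 2.1 meets Proposition 1.1. ∎

This covers the $5:1$ and $4:2:1$ grid shapes evaluated in [5].

## 3. Five Rounds of Shuffles Below Aspect Ratio Two

In this section the table has $m_1$ rows and $m_2$ columns. For $0<a<1$, put
$$b=\frac1{1+a},\qquad \gamma=1-a,\qquad\text{so that}\qquad 1-b=ab,\quad 2b-1=b\gamma .$$
We use row, column, row, column and row rounds, with reaches close to
$$a\,m_2,\qquad b\,m_1,\qquad \gamma\,m_2,\qquad b\,m_1,\qquad a\,m_2. \tag{1}$$
An item moves in turn to an *entry column*, a *middle row*, an *exit column*, its goal row, and its goal.

The difficulty is that $b<1$. A middle row near the boundary can use only items whose start and goal rows are both close enough to it. The first and last rounds must supply such items to every column.

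We group the columns into gadgets with at most two blocks on each side. This helps because a bipartite graph on $1+1$ or $2+2$ vertices has a perfect matching as soon as it has no isolated vertex.

### 3.1 From Designs to Schedules

Scale the table to the unit square. A *random item* is a random vector $(x,y,x',y')$ whose start $(x,y)$ and goal $(x',y')$ are each uniform on the square. Their joint law is arbitrary. For $X\subseteq[0,1]$ of measure $|X|$ and $B\in[0,1]$, the union bound gives
$$\Pr[x\in X;\ y,y'\le B]\ge |X|B-(1-B),\qquad \Pr[x,x'\in X;\ y,y'\le B]\ge 2|X|B-1. \tag{2}$$
The same bounds hold with start and goal exchanged, or with heights reflected.

Fix $\eta>0$. A *design* has three parts.

- **Blocks.** The interval $[0,1]$ is partitioned into intervals with lengths in $[\eta,2\eta]$ and endpoints in $\frac1{m_2}\mathbb Z$. Each interval has two copies, an *entry block* and an *exit block*.
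- **Gadgets.** The copies are partitioned into gadgets. A gadget $\Gamma$ consists of one or two entry blocks and equally many exit blocks, all of one length $|\Gamma|$.
- **A rule.** This is a random pair of maps $f,g:[0,1]\to[0,1]$, independent of the item. It proposes the entry position $f(x)$ and the exit position $g(x')$.

An item is thus an edge from the entry block containing $f(x)$ to the exit block containing $g(x')$. For a block $C$ of $\Gamma$ and $u\in[0,1-b]$, let
$$G_C^-(u)=\frac1{|\Gamma|}\Pr\big[\text{the edge has both ends in }\Gamma\text{, one end is }C\text{, and }y,y'\le b+u\big].$$
Define $G_C^+(u)$ in the same way, using $1-y$ and $1-y'$. A design must satisfy the following conditions.

- **(D1)** For all $x,x'$, we have $|f(x)-x|\le a+2\eta$, $|g(x')-x'|\le a+2\eta$ and $|f(x)-g(x')|\le\gamma+2\eta$.
- **(D2)** If $x$ is uniform, then so are $f(x)$ and $g(x)$.
- **(D3)** For every random item, all blocks $C,C'$ of one gadget (possibly equal), and all $u,u'\in[0,1-b]$,
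$$G_C^\pm(u)\ge u\qquad\text{and}\qquad\max\{G_C^-(u),G_{C'}^+(u')\}\ge u+u'.$$

Note that (D3) holds for a gadget if $G_C^\pm(u)\ge2u$ for each of its blocks.

**Lemma 3.1 (Rounding a Design).** *Fix $\eta>0$. Let $m_2$ be sufficiently large and $m_2\le m_1\le3m_2$. If a design exists, then schedule (1) is universal once each coefficient $a,b,\gamma$ is increased by $7\eta$.*

*Proof.* Fix a permutation. For each item independently, choose uniform points $(x,y)$ and $(x',y')$ in its start and goal cells, and sample $(f,g)$. A uniformly chosen item is then a random item in the sense above. Write $w_C$ for the number of columns of block $C$.

*Step 1: entry and exit blocks.* In each start row, sort the items by $f(x)$. Give the item of rank $j$ the entry block that contains the $j$-th column. Assign exit blocks in the same way, by sorting each goal row by $g(x')$. Every start row now has exactly $w_C$ items in entry block $C$, and likewise for goal rows and exit blocks.

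By (D2), the expected number of items of a row with $f(x)\le j/m_2$ is $j$. By Hoeffding's inequality, with high probability all these counts, and those for $g$, are within $m_2^{2/3}$ of their means. Every item's scaled rank is then within $o(1)$ of its proposed position. As there are at most $1/\eta$ intervals, only $o(N)$ items receive blocks other than the proposed ones.

*Step 2: middle rows near the boundary.* The $j$-th row from the bottom is *low* if $u_j:=j/m_1+\eta\le1-b$. An item *fits* this row if $y,y'\le b+u_j$. Define *high* rows and fitting symmetrically, numbering from the top. No row is both low and high, since $b>\frac12$.

Fix a gadget whose blocks have $w$ columns, and consider the items with both ends in it. The *deadline* of a low or high row is $1/w$ times the minimum, over the blocks $C$ of the gadget, of the number of these items that are incident with $C$ and fit the row.

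By Hoeffding's inequality and Step 1, with high probability each such number is at least $wm_1G_C^\pm(u_j)-o(N)$. Since $w\ge\eta m_2$, the deadline of the row with index $j$ is at least
$$m_1\min_C G_C^\pm(u_j)-\eta m_1. \tag{3}$$

Fill the low and high rows in order of increasing deadline, as in Jackson's rule [7]. To fill a row, repeat the following $w$ times: choose unused fitting items that form a perfect matching of the gadget, and assign them to the row.

We show that this is always possible. Let $j$ and $j'$ be the largest indices of a low and a high row treated so far, including the current row. Use $0$ if there is no such row. The current deadline is at least the deadlines of these rows, so by (3) and (D3) it is at least $j+j'$. Every block is therefore incident with at least $w(j+j')$ fitting items. Fewer than $w(j+j')$ matchings have been removed, and each used one item at every block. So the unused fitting items leave no block isolated, and a perfect matching exists.

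*Step 3: the other middle rows.* Carry out Step 2 in every gadget, and let $q$ rows remain. Each block $C$ is incident with exactly $qw_C$ unused items. Split $C$ into $w_C$ vertices of degree $q$ and apply Kőnig's theorem. Assign one matching to each remaining row. Now every middle row has exactly $w_C$ items incident with each block $C$.

*Step 4: columns.* The items of an entry block $C$ form a $w_C$-regular bipartite multigraph between start rows and middle rows. Split it into matchings, one for each column of $C$. Treat exit blocks likewise, using middle rows and goal rows. After each of the five rounds, all items now occupy distinct cells.

Each chosen column is within $2\eta+o(1)$ of the proposed position. By (D1), the three row rounds have scaled reaches at most $a+5\eta$, $\gamma+7\eta$ and $a+5\eta$. An item that fits a low or high row starts and ends within $(b+\eta)m_1+1$ rows of it. Every other row is within this distance of all rows. ∎

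The blocks constructed below exist whenever $am_2$ is an integer, $\eta$ is small in terms of $a$, and $m_2$ is large. We write $B=b+u$ throughout.

### 3.2 Nearly Square Grids

**Lemma 3.2 (Ladder Design).** *Designs exist for $\sqrt2-1\le a<\frac12$.*

*Proof.* Partition $[0,a]$ into blocks, and translate them by $\gamma$ to partition $[\gamma,1]$. Partition $[a,\gamma]$ separately. For $C\subseteq[0,a]$, the four copies of $C$ and $C+\gamma$ form a gadget. For $C\subseteq[a,\gamma]$, the two copies of $C$ form a gadget.

Put
$$\delta=1-2a,\qquad I=\Big[\frac\delta2,\,a-\frac\delta2\Big],\qquad\rho=\frac{4a-1}{4a^2},\qquad e=\frac{\rho\delta^2}{3a-1}.$$
Then $|I|=3a-1$, $\delta<0.172$, $\rho\le1$ and $e<0.13$. Also $2-2b=2ab>\frac12$, so $2-e>2b$.

The *ladder map* $\lambda_{l,\tau}$ sends $[0,\tau]$ to $l$ and $(\tau,1]$ to $l+\gamma$. We take $f=g$, drawn from the following mixture.

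1. For $l\in I$, with density $2-e$ in $l$, use $\lambda_{l,1/2}$.
2. For $l\in[0,\delta/2]$, with density $2b$, use $\lambda_{l,\tau}$, where $\tau=a/(1-2l)\in[a,\frac12]$.
3. For the same $l$ and $\tau$, with density $1/\tau-2b$, use $\lambda_{l,\tau}$ with one change. The interval $(\tau,\tau+\omega]$, where $\omega=\frac{1-2\tau}{1-2b\tau}$, is sent to a uniform point of $[a,\gamma]$.
4. For $z\in[a,\gamma]$, with density $\rho$ in $z$, send $[z-a,z+a]$ to $z$. Elsewhere use $\lambda_{l,1/2}$, with $l$ uniform in $I$.

We also include the mirror images $x\mapsto1-f(1-x)$ of types 2 and 3, with the same densities. Mirroring turns $l$ into $a-l$ and $\tau$ into $1-\tau$.

*(D2).* We compute the density of $f(x)$ for uniform $x$.

- For $l\le\delta/2$, the density at $l$ is $\tau\cdot\frac1\tau=1$. The density at $l+\gamma$ is $\frac{1-\tau}\tau-(\frac1\tau-2b)\omega=1$. The mirror positions are the same.
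- For $l\in I$, both $l$ and $l+\gamma$ receive $(2-e)/2$ from type 1. They receive $\frac{\rho\delta^2/2}{|I|}=e/2$ from type 4.
- Type 3 and its mirror image send mass $2\int_0^{\delta/2}(1/\tau-2)\,dl=\delta^2/(2a)$ to $[a,\gamma]$, which has length $\delta$. With type 4, the density there is $\frac{\delta}{2a}+2a\rho=1$.

So the mixture has total mass one, and (D2) holds.

*(D1).* Every map takes its values in some interval $[l,l+\gamma]$, which gives the third inequality.

For $l\in[0,a]$, the map $\lambda_{l,\tau}$ moves points by at most $a$ provided $l+\delta\le\tau\le l+a$. This holds for $\tau=\frac12$ and $l\in I$. For types 2 and 3 we have $l+\delta\le3\delta/2\le a\le\tau$, and $\tau\le l+a$ is equivalent to $l(\delta-2l)\ge0$.

It remains to check the modified interval of type 3. All points of $[\delta,2a]$ are within $a$ of all points of $[a,\gamma]$, so we need $\tau+\omega\le2a$. The derivative of $\tau+\omega$ in $\tau$ is
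$$1-\frac{2-2b}{(1-2b\tau)^2}.$$
This is negative, because $0<1-2b\tau<\frac12<2-2b$. At $\tau=a$ we have $\omega=\delta(1+a)/(1-a)$, and this is at most $a$ because $a^2+2a\ge1$.

*(D3).* For each $l\in[0,a]$, unmodified ladder maps occur with density at least $2b$. Each of their two values has a preimage of length at least $a$. By (2), every block of a four-block gadget satisfies
$$G_C^\pm(u)\ge2b\big((1+a)B-1\big)=2u.$$

For $C\subseteq[a,\gamma]$, type 4 and (2) give $G_C^\pm(u)\ge\rho(4aB-1)$. This is linear in $u$, so we compare it with $2u$ at the endpoints. At $u=0$ we need $4ab\ge1$, which holds. At $u=1-b$ we need $8a^3+8a^2-7a+1\ge0$. This polynomial equals $17\sqrt2-24>0$ at $a=\sqrt2-1$ and increases from there. ∎

### 3.3 Grids Near the Threshold

For $a$ close to $1$, a block need not supply $2u$ by itself. We pair a weak entry block with a strong exit block and use (D3) in full.

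**Lemma 3.3 (Staggered Design).** *Designs exist for $\frac34<a<1$.*

*Proof.* Here $\gamma<\frac14$. Partition $[0,\gamma]$ into blocks, symmetrically under $x\mapsto\gamma-x$, and translate this partition to $[\gamma,2\gamma]$. Each interval $J\subseteq[0,\gamma]$ of the partition defines a gadget:

| | outer block | inner block |
|---|---|---|
| entry | $J$ | $2\gamma-J$ |
| exit | $\gamma-J$ | $\gamma+J$ |

Let $\xi_0$ be the midpoint of $J$. Give the entry side the parameter $\varphi=\gamma-\xi_0$ and the exit side the parameter $\varphi=\xi_0$. The two parameters sum to $\gamma$.

The rule selects this gadget with probability $2|J|$ and picks $\xi$ uniformly in $J$. The outer and inner positions are $\xi$ and $2\gamma-\xi$ for $f$, and $\gamma-\xi$ and $\gamma+\xi$ for $g$. On each side, with probability $\frac1{2(1-\varphi)}$, the map sends $[0,1-\varphi]$ to the outer position and the rest to the inner position. Otherwise it sends everything to the inner position.

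Use the mirror image of this construction on $[1-2\gamma,1]$. Partition $[2\gamma,1-2\gamma]$ into blocks $C$, each giving a two-block gadget. Such a gadget is selected with probability $|C|$, and then $f=g$ is constant, with value uniform in $C$.

*(D1) and (D2).* Inner and central positions lie in $[\gamma,a]$, so they are within $a$ of every point. An outer position is within $a+\eta$ of its preimage. The entry and exit positions of a gadget differ by at most $\gamma$. On each side, the outer and inner blocks each receive half of the mass, which gives (D2).

*(D3).* A two-block gadget has $G_C^\pm(u)\ge2B-1\ge2u$.

Consider an entry block $C$ of a four-block gadget; exit blocks are symmetric. We have $G_C^-(u)=\mathbb E[K(x)\mathbf 1\{y,y'\le B\}]$ for a weight $K$ with $\int K=1$. For the outer block,
$$K=\frac{\mathbf 1_{[0,1-\varphi]}}{1-\varphi},$$
and for the inner block $K$ is $2$ minus this function. We claim that
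$$G_C^\pm(u)\ge \frac u{p_C},\qquad p_C=\begin{cases}1-b,& C\text{ outer},\\ 1-b+b\varphi,& C\text{ inner}.\end{cases}\tag{4}$$
Note that $p_C\le 1-b+b\gamma=b$.

For the outer block, $1-\varphi\ge a$ and (2) give $G_C^\pm(u)\ge B-(1-B)/a=u/(1-b)$.

For the inner block, $\frac{1-2\varphi}{1-\varphi}\le K\le2$. Hence
$$G_C^\pm(u)\ge\frac{1-2\varphi}{1-\varphi}(2B-1)\qquad\text{and}\qquad G_C^\pm(u)\ge B-2(1-B).$$
At $B_0=1/(1+\varphi)\ge b$, both bounds equal $\frac{1-2\varphi}{1+\varphi}$, while $u=\frac{1-b-b\varphi}{1+\varphi}$. So (4) at $B_0$ follows from $p_C(1-2\varphi)\ge1-b-b\varphi$, which is equivalent to $p_C\le b$. The first bound also gives (4) at $B=b$, and the second gives it at $B=1$. Linearity on $[b,B_0]$ and on $[B_0,1]$ proves (4).

In particular, $G_C^\pm(u)\ge u$. Unless $C$ and $C'$ are the same inner block, we have $p_C+p_{C'}\le2(1-b)+b\gamma=1$. Then (4) yields
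$$\max\{G_C^-(u),G_{C'}^+(u')\}\ge\frac{u+u'}{p_C+p_{C'}}\ge u+u'.$$

Finally, let $C=C'$ be inner, and put $B'=b+u'$. Since $K(x)\le1+\mathbf 1\{x>1-\varphi\}$,
$$G_C^-(u)\ge2B-1-\Pr[x>1-\varphi,\ y'>B],$$
$$G_C^+(u')\ge2B'-1-\Pr[x>1-\varphi,\ y'<1-B'].$$
The two events are disjoint, so their probabilities sum to at most $\varphi\le2b\gamma=4b-2$. Therefore $G_C^-(u)+G_C^+(u')\ge2(u+u')$, and (D3) follows. ∎

### 3.4 Optimality of the Five-Round Schedule

**Theorem 3.1 (Schedule Length, Upper Bound).** *Let $r=m_1/m_2\in[1,2]$ and $A=[\sqrt2-1,\frac12]\cup[\frac34,1]$. As $m_2\to\infty$, there is a universal five-round schedule of length at most*
$$m_2\Big(\min_{a\in A}F(a)+o(1)\Big),\qquad F(a)=1+a+\frac{2r}{1+a}.$$
*Consequently:*

1. *For $r\in[1,\frac98]\cup[\frac{49}{32},2]$, we have $L=(1+o(1))\,2\sqrt{2m_1m_2}$. In particular, $L(m,m)=(2\sqrt2+o(1))m$.*
2. *For all $r\in[1,2]$, we have $L\le(1.003+o(1))\,2\sqrt{2m_1m_2}$.*
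3. *For every fixed $r<2$, we have $L\le m_1+2m_2-\Omega(m_2)$.*

*Proof.* Take $a$ in the interior of $A$ and round it up to a multiple of $1/m_2$. Schedule (1) has length $m_2F(a)$. Apply Lemmas 3.1–3.3 with arbitrarily small $\eta$. Continuity of $F$ gives the bound for all of $A$.

The unconstrained minimum of $F$ is $2\sqrt{2r}$, attained at $1+a=\sqrt{2r}$. This $a$ belongs to $A$ for the ratios in item 1, and Theorem 2.1 supplies the matching lower bound.

For the other ratios, one of $1+a=\frac32$ and $1+a=\frac74$ is within a factor $\sqrt{7/6}$ of $\sqrt{2r}$. The loss is at most a factor $\frac12(\sqrt{7/6}+\sqrt{6/7})<1.003$.

Item 3 holds because $F(1)=r+2$ and $F'(1)=1-r/2>0$. ∎

The construction uses only sampling, sorting and bipartite matching. For fixed $\eta$, it therefore finds the shuffles in randomized polynomial time.

**Remark.** Optimizing the matchings of three rounds cannot give this improvement. Suppose we transpose an $m\times m$ table by row, column and row rounds.

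- The items of column $0$ share a goal row, so the first round must spread them over all columns.
- The items of row $0$ occupy all columns, and the last round must bring them to column $0$.
- Some item must cross all rows in the middle round.

All three rounds thus need reach $m-1$. The other order of axes is symmetric.

## 4. Generalization to Higher Dimensions

Proposition 1.1 lets us run the five-round schedule in every slice spanned by the first two axes. Combining it with Theorems 2.1, 2.2 and 3.1, and using $2^{-1/k}\ge1-\frac{\ln2}k$, gives the following.

**Corollary 4.1 (Threshold in Every Dimension).** *Fix $k\ge2$. The GRA schedule is a shortest universal schedule if $m_1\ge2m_2$. If $m_1/m_2<2$ is fixed and $m_2\to\infty$, it can be shortened by $\Omega(m_2)$. For a cube of side $m$,*
$$(2k-2\ln2)\,m-2k\ \le\ L\ \le\ (2k-4+2\sqrt2+o(1))\,m.$$

So the coefficient $2k-1$ can be lowered to $2k-1.17$, but not below $2k-1.39$. The diameter is only about $km$.

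## 5. MAPF at Maximum Density

We now let the schedule depend on the instance and count actual MAPF steps on a fully occupied $m_1\times m_2$ grid.

A plan is *$(R,w)$-phased* if its steps split into at most $R$ consecutive phases, each assigned an axis, with the following property. During a phase, every agent's coordinate along the other axis stays in an interval of length $w$. Nothing else is assumed about the motion. The full-density algorithm of [5] is $(3,O(1))$-phased before path refinement, whichever matchings it uses.

### 5.1 A Line Shuffle with Constant Overhead

Like the primitive in [5], ours simulates odd-even transposition sort [9]. It saves time by keeping all agents rotating.

**Lemma 5.1 (Rotating Line Shuffle).** *For even $m\ge4$, every permutation of a fully occupied $2\times m$ grid can be realized in $m+O(1)$ steps.*

*Proof.* Tile the grid by $m/2$ squares of size $2\times2$. By default, each square rotates clockwise in every step.

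Two adjacent squares may perform an *exchange* during a step. The top-right agent of the left square then moves right instead of down, and the bottom-left agent of the right square moves left instead of up. With any set of exchanges, every cell receives one agent and no edge is used in both directions. So the step is legal.

Give each square four colored slots that rotate with it, placing equal colors of adjacent squares in opposite corners. An exchange swaps the occupants of two slots of the same color. For each color, exchanges are available every second step, alternately across the odd and the even boundaries between squares. In $m+2$ steps, each color can therefore run its own odd-even transposition sort on $m/2$ positions.

By Kőnig's theorem, we can color the agents so that every start square and every goal square contains all four colors. It remains to permute the agents inside each square before and after sorting. This takes $O(1)$ steps in disjoint $2\times4$ and $2\times6$ blocks, on which every permutation is feasible [4, 13]. ∎

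Applying Lemma 5.1 to pairs of adjacent lines in each round of GRA gives:

**Theorem 5.1 (Makespan Upper Bound).** *For even $m_1\ge m_2\ge4$, every fully occupied instance has a $(3,1)$-phased plan of makespan $m_1+2m_2+O(1)$, computable in polynomial time.*

Suppose $m_1\ge2m_2$. By Theorem 2.2, this makespan is optimal up to an additive constant among methods that follow a universal schedule and allot each round at least as many steps as its reach.

### 5.2 One Instance That Is Hard for All Phased Plans

**Theorem 5.2 (Makespan Lower Bound).** *For $m_1\ge m_2\ge12$, there is a fully occupied instance on which, for all $R$ and $w$, every $(R,w)$-phased plan has makespan at least*
$$m_1+m_2+\frac{m_1m_2}{m_1+m_2}-4Rw-7.$$

*Proof.* Write cells as $(u,v)$, with $0\le u<m_1$ and $0\le v<m_2$. Let $q$ be the largest integer such that
$$D:=4q-m_2\le\frac{m_1m_2}{m_1+m_2+4}.$$
Then $D>\frac{m_1m_2}{m_1+m_2}-5\ge1$ and $D\le2q<m_2$.

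*The instance.* For $0\le v<q$, let $s_v=\min\{D,2q-2v\}$. For $s_v\le u<m_1$, exchange the cells
$$(u,v)\ \longleftrightarrow\ (m_1-1+s_v-u,\ v+q).$$
Let $E$ be the set of cells with second coordinate below $2q$ that are not yet paired. Then
$$|E|=2\sum_{v<q}s_v\le2D+\int_0^{2q}\min\{D,z\}\,dz=\frac{D(m_2+4)}2\le\frac{m_1(m_2-D)}2=m_1(m_2-2q).$$
So we can exchange the cells of $E$ with distinct cells whose second coordinate is at least $2q$. We do so, pairing $(0,0)$ with $(m_1-1,m_2-1)$. All remaining cells are fixed.

Every agent, with start $(u,v)$ and goal $(u',v')$, satisfies
$$\max\{u+u',\,m_1-1\}+\max\{2v,\,2v',\,m_2\}\ \ge\ m_1-1+4q. \tag{5}$$
For the first kind of pair, joining levels $v$ and $v+q$, the two terms are $m_1-1+s_v$ and $4q-s_v$. Every other agent has $\max\{v,v'\}\ge2q$.

*The bound.* Suppose a plan spends $T_1$ steps in phases of the first axis and $T_2$ steps in phases of the second. The agent that travels between opposite corners shows that
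$$m_1-1\le T_1+Rw,\qquad m_2\le T_2+1+Rw.$$
Stop the plan at a moment when exactly $\lfloor T_2/2\rfloor$ steps of the second kind have been made. The grid is full, so some agent is at $(0,0)$. Its start and goal satisfy
$$u+u'\le T_1+2Rw,\qquad 2\max\{v,v'\}\le T_2+1+2Rw.$$
Substituting these four inequalities into (5) gives $T_1+T_2\ge m_1+m_2+D-2-4Rw$. The lower bound on $D$ completes the proof. ∎

For even $m$, the worst-case makespan of bounded-width plans with $o(m)$ phases on the $m\times m$ grid thus lies between $2.5m-o(m)$ and $3m+O(1)$. In general, the leading terms of Theorems 5.1 and 5.2 differ by $m_2^2/(m_1+m_2)$. As the aspect ratio grows, adapting the phases to the instance recovers only a vanishing fraction of GRA's excess $m_2$.

## 6. Conclusion and Discussion

The schedule behind the algorithms of [5] is exactly optimal among fixed schedules on grids at least twice as long as they are wide. Below that ratio, five rounds do better on large grids, and the optimal constant for squares is $2\sqrt2$. The same corner obstruction limits synchronized MAPF plans that are tailored to the instance.

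**Limitations.** The lower bounds do not apply to random instances or to plans that use both axes at once, such as those produced by the path refinement of [5]. Theorem 3.1 concerns schedule length. It does not give makespan $2\sqrt2\,m$ at full density, where a round of short reach can take longer than its reach to execute.

**The remaining aspect ratios.** For $\frac98<m_1/m_2<\frac{49}{32}$, I have not determined the leading constant of $L$ exactly. Designs for $\frac12<a<\frac34$ would close the gap of $0.3\%$.

**Unrestricted plans.** The results here do not decide whether every fully occupied instance can be solved in $m_1+m_2+o(m_1)$ steps. At bounded aspect ratio, Theorem 5.2 shows that such a solution cannot consist of $o(m_2)$ synchronized phases of bounded width.
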